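\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{tikz}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ocD}{\overline{\mathcal{D}}}
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Unhinged by two points: \\
A simpler proof that a noise-robust convex loss \\
can do as badly as a coin toss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LS22} showed that a bounded-norm linear classifier minimizing the ``unhinged'' loss can have error rate $1/2$ on data that is linearly separable with a margin. We give a simpler proof. It uses two equally likely points, placed so that the loss depends on only one of the two weights, and the minimizer can then be read off. The same proof allows a larger margin and covers every $\ell_p$ constraint with $1\le p<\infty$.
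\end{abstract}

\section{Introduction}

\citet{VRMW15} describe the unhinged loss $\phi^\star(z)=1-z$ as ``a modification of the hinge loss, where one does not clamp at zero.'' Without the clamp, a large reward on one example can pay for a mistake on another. This note gives a smallest possible example of the resulting failure.

\medskip
\noindent{\bf Background.}
\citet{LS10} proved that random classification noise (RCN) defeats a broad class of nonnegative convex potential functions. In response, \citet{VRMW15} proposed $\phi^\star$, whose minimizers are unchanged by such noise. \citet{LS22} then showed that these minimizers can have error rate $1/2$ on separable data, with or without noise.

Their proof, which is the simplest earlier proof we know of, is already short. It takes three unequally weighted points, invokes the fact that the minimizer over a Euclidean ball is a nearest centroid classifier, and checks that this classifier errs on the heaviest point. The check is an inequality involving a square root, valid for margins $\gamma<0.0901$.

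\medskip
\noindent{\bf This note.}
We use two points whose second coordinates cancel. The second feature is needed for correct classification, but its weight drops out of the loss, so the minimizer spends its whole norm budget on the first feature. There is no need for the centroid formula, or for the Cauchy--Schwarz inequality behind it. Nor is there an inequality to solve in order to find the mistake: $\gamma$ is only a scale factor, and the misclassified point is the one whose first coordinate is negative.

\medskip
\noindent{\bf Related examples.}
\citet{BBS08} observed that classifying by average similarity can make mistakes on large-margin data. The closest precursor of our example is in the appendix of \citet{VRMW15}. As we recall it (the coordinates are quoted from memory), that example is uniform on two positive points $(1,-4)$, $(1,2)$ and a negative point $(-1,1)$, and the centroid classifier has error rate $1/3$ on it. The map $(a,b)\mapsto\gamma(a-b,a+b)$ sends its positive points to our two points, so our distribution can be viewed as a pruned and rotated version of theirs. Deleting the third point raises the error rate to $1/2$, and the rotation is what shortens the proof.

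Rotating a hard example was used by \citet{LS10} to defeat boosters that stop early; see also \citet{MNW22}. That a feature can be useless alone and valuable in combination is well known in variable selection \citep{GE03}.

\section{Preliminaries}

\subsection{Margins, noise and potentials}

We use the definitions of \citet{LS22}.

\medskip
\noindent{\bf Margins and error rates.}
A distribution $\cD$ over $\R^d\times\{-1,1\}$ is \emph{linearly separable with margin $\gamma>0$} if some $w\ne0$ satisfies $y(w\cdot x)\ge\gamma\|w\|_1$ with probability $1$. The \emph{error rate} of a weight vector $v$ is $\Pr_{(x,y)\sim\cD}[y\ne\sign(v\cdot x)]$. It is always measured on the clean distribution $\cD$.

\medskip
\noindent{\bf Noisy labels.}
For $0\le\eta<1/2$, let $\ocD_\eta$ be $\cD$ with the label independently negated with probability $\eta$; thus $\ocD_0=\cD$. A learner using the potential function $\phi:\R\to\R$ minimizes
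\[
P_{\phi,\eta}(v):=\Ex_{(x,y)\sim\ocD_\eta}\bigl[\phi(y(v\cdot x))\bigr]
\]
subject to a bound on the norm of $v$.

\medskip
\noindent{\bf Strong robustness.}
A \emph{relaxed convex potential function} is a convex, nonincreasing, continuously differentiable $\phi$ with $\phi'(0)<0$. \citet[Section~4.2]{VRMW15} show that $\phi$ is \emph{strongly RCN-robust} in their sense if and only if $\phi(z)+\phi(-z)$ is constant. The reader may take this as the definition; it is used only in Corollary~\ref{c:strong}.

\subsection{Background: the example of \citet{LS22}}
\label{s:old}

For comparison, we recall the earlier construction; our proof does not use it. It gives weights $1/4$, $1/4$, $1/2$ to the positively labeled points $(1,0)$, $(\gamma,\sqrt{1-\gamma^2})$, $(\gamma,-2\gamma)$. The minimizer over a Euclidean ball is a positive multiple of the centroid
\[
\mu=\Bigl(\frac{1+3\gamma}{4},\ \frac{\sqrt{1-\gamma^2}}{4}-\gamma\Bigr).
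\]
It errs on the third point when $1+11\gamma<2\sqrt{1-\gamma^2}$. This yields Theorem~\ref{t:main} below, with three points in place of two, for $p=2$ and $0<\gamma<0.0901$.

\section{Two separable points, one of which the unhinged minimizer gets wrong}

\begin{theorem}
\label{t:main}
For every $0<\gamma\le1/6$ there is a distribution $\cD$ over $\R^2\times\{-1,1\}$, supported on two points in the unit disc, such that
\begin{enumerate}
\item[(a)] $\cD$ is linearly separable with margin $\gamma$, but
\item[(b)] for all $r>0$, $0\le\eta<1/2$ and $1\le p<\infty$, the function $P_{\phi^\star,\eta}$ has a unique minimizer subject to $\|v\|_p\le r$, and this minimizer has error rate exactly $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cD$ give probability $1/2$ and label $+1$ to each of
\[
x^{(1)}=(5\gamma,-3\gamma)\qquad\text{and}\qquad x^{(2)}=(-\gamma,3\gamma)
\]
(see Figure~\ref{f:example}). Both points have squared length at most $34\gamma^2<1$. The coordinates of each sum to $2\gamma$, so $w=(1,1)$ gives (a).

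At each point the noisy label has mean $1-2\eta$, so
\begin{equation}
\label{e:loss}
P_{\phi^\star,\eta}(v)=1-(1-2\eta)\,v\cdot\frac{x^{(1)}+x^{(2)}}{2}=1-2\gamma(1-2\eta)\,v_1 .
\end{equation}
Minimizing the loss therefore means maximizing $v_1$. Subject to $|v_1|^p+|v_2|^p\le r^p$, the only solution is $v=(r,0)$. This vector predicts the sign of the first coordinate, which is right on $x^{(1)}$ and wrong on $x^{(2)}$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.55]
\draw[dotted] (-5,0)--(7,0);
\draw[thick] (0,-4.2)--(0,4.2);
\draw[dashed] (-4,4)--(4,-4);
\draw[->,thick] (0,0)--(2,0) node[above] {$v$};
\draw[->] (0,0)--(1.3,1.3) node[above right] {$w$};
\fill (5,-3) circle (0.14);
\node[right] at (5.1,-3) {$(5\gamma,-3\gamma)$};
\draw (-1,3) circle (0.14);
\node at (-1.7,3.9) {\small $(-\gamma,3\gamma)$};
\end{tikzpicture}
\caption{Two equally likely positive examples. The target $w$ (dashed boundary) classifies both correctly. The minimizer $v$ (solid boundary) errs on the hollow point.}
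\label{f:example}
\end{figure}

As in \citet{LS22}, the conclusion extends to all strongly robust potentials. We include the short argument, which is the uniqueness observation of \citet[Section~5.1]{VRMW15}.

\begin{corollary}
\label{c:strong}
Theorem~\ref{t:main} holds, with the same $\cD$, when $\phi^\star$ is replaced by any strongly RCN-robust relaxed convex potential function $\phi$.
\end{corollary}

\begin{proof}
Since $\phi(z)=C-\phi(-z)$ for a constant $C$, the convex function $\phi$ is also concave, and hence affine. Its slope $\phi'(0)$ is negative, so $\phi=a\phi^\star+b$ with $a>0$. Thus $P_{\phi,\eta}$ and $P_{\phi^\star,\eta}$ have the same minimizers.
\end{proof}

\section{Implicit bias}

\citet[Section~4]{LS22} describe the iterates of two unconstrained methods for reducing the unhinged loss. On our distribution, \eqref{e:loss} shows that both methods fail.

\subsection{Gradient descent}

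By \eqref{e:loss}, a gradient step of size $\alpha>0$ adds $2\gamma(1-2\eta)\alpha$ to $v_1$ and leaves $v_2$ alone. Any $v$ with $v_1>3|v_2|$ satisfies $v\cdot x^{(2)}<0<v\cdot x^{(1)}$, and so has error rate $1/2$. Starting from the origin, this holds from the first step onward. Starting anywhere else, it holds from some step onward, provided the step sizes have infinite sum.

\subsection{Coordinate descent}

The gradient lies along the first axis, so greedy coordinate descent with the same step sizes has the same iterates and the same error rates. Here the two examples differ. In Section~\ref{s:old} we have $\mu_1>1/4>|\mu_2|$ for $0<\gamma<0.0901$. On that distribution, coordinate descent from the origin and minimization over an $\ell_1$ ball both return a positive multiple of $(1,0)$, which makes no mistakes.

\section{Discussion}

Neither the number of points nor the dimension in Theorem~\ref{t:main} can be reduced. For separable data on one point, or in one dimension, all the vectors $yx$ lie on a single open ray from the origin. The values $y(v\cdot x)$ then share a sign, and a minimizer makes that sign positive.

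It is also inessential that both labels are $+1$. Replacing $(x^{(2)},+1)$ by $(-x^{(2)},-1)$ leaves $yx$ unchanged, so it gives a problem with balanced classes and the same margin, minimizer and error rate.

Finally, the example identifies a simple cause of the failure. The expected unhinged loss sees the $j$th feature only through the number $\Ex[yx_j]$. Label noise multiplies all of these numbers by $1-2\eta$, which is why the minimizer is robust. For the same reason, a feature with $\Ex[yx_j]=0$ is invisible to the loss, even when no separator can do without it.

\end{document}
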